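# Universal Discrete Denoising: A Second-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete universal denoiser (DUDE) of Weissman, Ordentlich, Seroussi, Verdú and Weinberger estimates a sequence of length $n$ over $M$ letters, observed through a known memoryless channel with an invertible transition matrix. Their main theorem compares it, for every input sequence, with the best sliding-window rule of the same context length $k$. The excess loss per symbol is $O(\sqrt{kM^{2k}/n})$ in expectation, and it vanishes almost surely if $kM^{2k}=o(n/\log n)$. We derive both statements from one second-moment computation. The proof needs no de-interleaving, no conditioning, no Hoeffding-type inequality and no union bound over denoising rules. In a separate section, a refinement of the computation replaces the factor $\sqrt{k}$ by a constant depending on the channel. With McDiarmid's inequality, this gives almost sure convergence whenever $M^{2k}=o(n)$. For a binary symmetric channel with crossover probability in $(0,1/2)$ and Hamming loss, that condition is also necessary.

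*Key words and phrases:* Discrete denoising, Discrete memoryless channels, Individual sequences, Second-moment method, Sliding-window rules.

> *"Almost every problem that you come across is befuddled with all kinds of extraneous data of one sort or another..."* Claude Shannon, 1952

## 1 Introduction

Suppose that an unknown sequence over a finite alphabet is sent through a known memoryless channel, and that every input symbol is to be estimated from the whole output. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [13] showed that, when the channel matrix is invertible, no model of the input is needed. Their algorithm, the DUDE, asymptotically matches the best sliding-window rule chosen with knowledge of the clean sequence, as long as the window does not grow too quickly. This is their main result [13, Theorem 1], and optimality for stationary ergodic sources follows from it.

The DUDE groups the noisy symbols by their contexts. Contexts are themselves noisy and overlap one another, and this is what makes the analysis difficult. In [13] the output is split into $k+1$ interleaved subsequences, and each is studied conditionally on the rest. The proof then uses a large-deviations bound for empirical distributions, two weighted union bounds, and a Stirling estimate for the mean deviation of the binomial law.

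The simplest earlier route we know is the case of zero shifts in Moon and Weissman [7, Theorem 3]; see also [6, Proposition 1]. There the DUDE is viewed as the minimizer of an unbiased loss estimate taken from [14]. For each fixed rule, de-interleaving, conditioning and a Hoeffding-type bound show that the estimate is accurate. A union bound over all rules gives a tail inequality. That inequality implies almost sure convergence, even for $kM^{2k}=o(n)$, and it can be integrated to bound the expectation. Since there are $M^{M^{2k+1}}$ rules, this route depends on exponential tails.

Two questions suggest themselves:

1. *Methodological.* Does the theorem require de-interleaving and exponential tail bounds?
2. *Quantitative.* Is the factor $k$, which these proofs pay for de-interleaving, really present?

We answer both in the negative, for a known invertible channel. The paper contains:

1. An elementary proof of universality in

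   (a) *The semi-stochastic setting.* We prove both parts of [13, Theorem 1], with the original rate and growth condition. The bound in expectation comes from expanding one square. The almost sure statement comes from applying the same bound to about $\log n$ disjoint blocks. The only tools are the Cauchy–Schwarz and Markov inequalities, the union bound and the Borel–Cantelli lemma.

   (b) *The stochastic setting.* Optimality for stationary ergodic sources [13, Theorem 3] is then deduced in a few lines.

2. A sharper bound, not needed for the above. The expected excess loss is $O(M^k/\sqrt n)$, and $M^{2k}=o(n)$ suffices for almost sure convergence. An example with the binary symmetric channel shows that this condition cannot be weakened in general. We have not seen these statements in the literature. A lower bound $\Omega(c^k/\sqrt n)$, with $c$ depending on the channel and the loss, is due to Viswanathan and Ordentlich [12].

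Several ingredients are borrowed. Acting on unbiased estimates and bounding the resulting loss by the estimation error is classical in compound decision theory [4, 11], whose extended version [2] also involves windows. Our Lemma 1 is a form of this step, parallel to [13, Lemma 1] and phrased with the loss estimates of [7, 14]. The closest precedent for Lemma 2 is Ordentlich [9, Proposition 1]. He uses the same vanishing of cross terms to estimate the loss of a given denoiser whose outputs each depend on few observations. The outputs of the DUDE depend on all the observations. What we add is to apply the cancellation to all contexts together, which controls every sliding-window rule at once. The block argument is the familiar amplification of confidence behind median-of-means estimation [8].

Sections 2 and 3 fix notation and recall the algorithm. Section 4 contains the whole proof of the main theorem. Section 5 treats stationary sources, Section 6 treats the sharper bound, and Section 7 lists some remaining questions.

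## 2 Notation and Conventions

The alphabet $\mathcal A$ has $M\ge2$ letters. The channel is an invertible stochastic matrix $\Pi$, where $\Pi(a,b)$ is the probability of receiving $b$ when $a$ is sent. Estimating $a$ by $y$ costs $\Lambda(a,y)\in[0,\Lambda_{\max}]$, where $\Lambda_{\max}>0$. We write $\boldsymbol\pi_b$ and $\boldsymbol\lambda_y$ for the columns of $\Pi$ and $\Lambda$, and $\odot$ for the componentwise product. Logarithms are natural. We use the constants

$$B=\Lambda_{\max}\Big(1+\max_z\sum_a|\Pi^{-1}(z,a)|\Big),\qquad K=M^2B.$$

Unless a source is specified, the input $\mathbf x=(x_1,x_2,\ldots)$ is deterministic. The outputs $Z_i$ are then independent, with $\Pr(Z_i=b)=\Pi(x_i,b)$. We write $Z_i^j=(Z_i,\ldots,Z_j)$.

We always assume $k\ge0$ and $n>2k$, and put $I=\{k+1,\ldots,n-k\}$. The *context* of $i\in I$ is

$$C_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})\in\mathcal A^{2k}.$$

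It does not contain $Z_i$. We identify the *window* $Z_{i-k}^{i+k}$ with the pair $(C_i,Z_i)$. The benchmark is the loss of the best sliding-window rule in hindsight,

$$D_{n,k}=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\ \frac1{n-2k}\sum_{i\in I}\Lambda\big(x_i,f(Z_{i-k}^{i+k})\big). \tag{1}$$

## 3 The Denoiser

For a context $c$, let $\mathbf m_c$ be the vector whose $z$-th entry counts the $i\in I$ with $(C_i,Z_i)=(c,z)$. The DUDE [13, (6)–(7)] gives the reconstruction $y$ in the window $(c,b)$ the score

$$\hat T(c,b,y)=\mathbf m_c^{T}\,\Pi^{-1}(\boldsymbol\lambda_y\odot\boldsymbol\pi_b)=\sum_{i\in I}\mathbf 1_{\{C_i=c\}}\sum_a\Pi^{-1}(Z_i,a)\Lambda(a,y)\Pi(a,b). \tag{2}$$

Let $g(c,b)$ be a letter $y$ of least score, with ties broken by any fixed rule. The DUDE outputs $\hat X_i=g(C_i,Z_i)$ for $i\in I$, and arbitrary letters at the other $2k$ locations. Its loss and its excess loss are

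$$L_{n,k}=\frac1n\sum_{i=1}^n\Lambda(x_i,\hat X_i),\qquad R_{n,k}=L_{n,k}-D_{n,k}.$$

## 4 Universality: The Semi-Stochastic Setting

### 4-A Statement of the Main Result

**Theorem 1** ([13, Theorem 1]). *Let $\Pi$ be invertible. For every input sequence $\mathbf x$:*

*(a) If $k_nM^{2k_n}=o(n/\log n)$, then $R_{n,k_n}\to0$ almost surely.*

*(b) For all $k\ge 0$ and $n>2k$,*
$$E|R_{n,k}|\le 2K\sqrt{\frac{(2k+1)M^{2k}}{n}}.$$

*Remark:* For $k=k_n\to\infty$, Part (b) gives the rate $O(\sqrt{k_nM^{2k_n}/n})$ stated in [13], uniformly in $\mathbf x$.

### 4-B Idea of the Proof

The score (2) estimates the cost of answering $y$ whenever the window is $(c,b)$. Its error is obtained by sorting independent centered variables into bins, one bin per context, and summing within a bin. The sorting depends on the noise, and the earlier proofs freeze it by conditioning.

We instead add up the squares of the bin sums. The contexts then appear only through the events $\{C_i=C_j\}$, and pairs of locations more than $k$ apart contribute nothing on average. The remaining pairs are so few that a trivial bound gives the required rate.

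For Part (a), the hypothesis says exactly that this rate still tends to zero on a block of length $n/\log n$. The data contain about $\log n$ such blocks, which is enough to make the probability of failure summable.

### 4-C Proof of Theorem 1

For $b,y\in\mathcal A$, let

$$\eta_i(b,y)=\mathbf 1_{\{Z_i=b\}}\Lambda(x_i,y)-\sum_a\Pi^{-1}(Z_i,a)\Lambda(a,y)\Pi(a,b).$$

This is a function of $Z_i$ alone, and $|\eta_i(b,y)|\le B$. It has mean zero, because $E\,\Pi^{-1}(Z_i,a)=(\Pi\Pi^{-1})(x_i,a)=\mathbf 1_{\{a=x_i\}}$. For $J\subseteq I$, put

$$S_J(c,b,y)=\sum_{i\in J}\mathbf 1_{\{C_i=c\}}\,\eta_i(b,y),\qquad W(J)=\sum_{c,b,y}|S_J(c,b,y)|.$$

By the triangle inequality, for disjoint $J$ and $J'$,

$$W(J\cup J')\le W(J)+W(J'),\qquad W(J)\le K|J|. \tag{3}$$

We need two lemmas, the first deterministic and the second probabilistic.

**Lemma 1.** $\ n|R_{n,k}|\le W(I)+2k\Lambda_{\max}$.

*Proof:* Fix a window $(c,b)$ and omit it from the notation. The true cost of answering $y$ in this window is

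$$T(y)=\sum_{i\in I}\mathbf 1_{\{C_i=c,\,Z_i=b\}}\Lambda(x_i,y)=\hat T(y)+S_I(y).$$

The best rule in (1) answers with a minimizer $y^*$ of $T$. The DUDE answers with a minimizer $g$ of $\hat T$, so

$$0\le T(g)-T(y^*)\le S_I(g)-S_I(y^*)\le\sum_y|S_I(y)|.$$

Summing over windows shows that the total loss of the DUDE on $I$ differs from $(n-2k)D_{n,k}$ by at most $W(I)$. Its total loss outside $I$ differs from $2kD_{n,k}$ by at most $2k\Lambda_{\max}$. □

**Lemma 2.** *For every deterministic $J\subseteq I$,* $\ E\,W(J)\le KM^k\sqrt{(2k+1)|J|}$.

*Proof:* Fix $b,y$ and omit them from the notation. There are $M^{2k}$ contexts, so the Cauchy–Schwarz inequality gives

$$\Big(E\sum_c|S_J(c)|\Big)^2\le M^{2k}\,E\sum_cS_J(c)^2=M^{2k}\sum_{i,j\in J}E\big[\mathbf 1_{\{C_i=C_j\}}\,\eta_i\,\eta_j\big]. \tag{4}$$

If $|i-j|>k$, then none of $C_i$, $C_j$ and $\eta_i$ involves $Z_j$. The centered factor $\eta_j$ is then independent of the rest of the product, and the term vanishes. At most $(2k+1)|J|$ terms remain, each at most $B^2$. Take square roots and sum over the $M^2$ pairs $(b,y)$. □

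*Proof of Theorem 1:* The two lemmas give

$$E|R_{n,k}|\le KM^k\sqrt{(2k+1)/n}+2k\Lambda_{\max}/n.$$

The second term is at most the first, since $2k/n<1$ and $\Lambda_{\max}\le K$. This proves Part (b).

For Part (a), fix $\varepsilon>0$ and put $k=k_n$ and $\ell=\lceil\log n\rceil$. Cut $\{1,\ldots,n\}$ into $\ell$ intervals of length at most $2n/\ell$. Let $J_s$ be the set of $i$ for which $\{i-k,\ldots,i+k\}$ lies in the $s$-th interval. These sets cover all but at most $2k\ell$ points of $I$. The variables $W(J_1),\ldots,W(J_\ell)$ depend on disjoint sets of outputs, so they are independent.

Call $s$ *bad* if $W(J_s)>\varepsilon n/\ell$. By Lemma 2 and Markov's inequality, this has probability at most

$$p_n=\frac K\varepsilon\sqrt{\frac{2(2k+1)M^{2k}\ell}{n}},$$

and $p_n\to0$ by hypothesis. There are $2^\ell$ subsets of $\{1,\ldots,\ell\}$, so for all large $n$,

$$\Pr(\text{at least }\varepsilon\ell\text{ indices are bad})\le2^\ell p_n^{\varepsilon\ell}\le e^{-2\ell}\le n^{-2}.$$

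By the Borel–Cantelli lemma, almost surely fewer than $\varepsilon\ell$ indices are bad for all large $n$. When that is so, (3) applied to the good blocks, the bad blocks and the uncovered points gives

$$W(I)\le\varepsilon n+2K\varepsilon n+2Kk\ell.$$

Since $k\ell=o(n)$ and $\varepsilon$ may be any positive rational, $W(I)/n\to0$ almost surely. Lemma 1 completes the proof. □

*Remark:* The only property of the inverse that was used is $\Pi\Pi^{-1}=\mathrm{Id}$. Thus the proof also covers the rectangular channels of [13, Section 3-C]. If $\Pi$ is $M\times M'$ of full row rank, replace $\Pi^{-1}$ by a right inverse throughout. Theorem 1 then holds with $(M')^{2k}$ in place of $M^{2k}$ and with $K=MM'B$.

## 5 Universality: The Stochastic Setting

Now let the input be a two-sided stationary ergodic process $\mathbf X$, with channel output $\mathbf Z$. Let $\mathbb D_n$ be the least expected loss per symbol among all maps $\mathcal A^n\to\mathcal A^n$ that estimate $X_1^n$ from $Z_1^n$. We use the standard fact that a stationary ergodic input to a memoryless channel is jointly stationary and ergodic with its output [1]. As in [13], the result is obtained by comparing $D_{n,k_n}$ with the losses of fixed rules.

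**Theorem 2** ([13, Theorem 3]). *Let $\Pi$ be invertible and $\mathbf X$ stationary ergodic. Then $\mathbb D_n$ has a limit $\mathbb D$, and for $k_n\to\infty$:*

*(a) If $k_nM^{2k_n}=o(n/\log n)$, then $\limsup_nL_{n,k_n}\le\mathbb D$ almost surely.*

*(b) If $k_nM^{2k_n}=o(n)$, then $EL_{n,k_n}\to\mathbb D$.*

*Proof:* Define $\mathbb D$ as the infimum of $E\Lambda(X_0,f(Z_{-r}^r))$ over all $r\ge0$ and all $f:\mathcal A^{2r+1}\to\mathcal A$. The $i$-th output of any denoiser of length $n$ is a function of $Z_{i-n}^{i+n}$. Hence, by stationarity,

$$\mathbb D\le\mathbb D_n\le EL_{n,k_n}. \tag{5}$$

Take $k_n\to\infty$ with $k_nM^{2k_n}=o(n)$. For each fixed $f$, once $k_n\ge r$,

$$D_{n,k_n}\le\frac1{n-2k_n}\sum_{i=1}^n\Lambda\big(X_i,f(Z_{i-r}^{i+r})\big). \tag{6}$$

Taking expectations, then upper limits, then the infimum over $f$ gives $\limsup_nED_{n,k_n}\le\mathbb D$. The bound in Theorem 1(b) is uniform in the input, so $\limsup_nEL_{n,k_n}\le\mathbb D$. With (5), this proves both $\mathbb D_n\to\mathbb D$ and Part (b).

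The ergodic theorem, applied in (6) to each of the countably many $f$, gives $\limsup_nD_{n,k_n}\le\mathbb D$ almost surely. Part (a) follows on applying Theorem 1(a) conditionally on $\mathbf X$. □

## 6 Context-Length Limits

### 6-A Removing the Factor $k$

For nearby $i$ and $j$, Lemma 2 bounded the indicator in (4) by one. But overlapping strings agree only if they are periodic (cf. [3]), and noise makes this unlikely. Let $\rho$ be the largest entry of $\Pi$ that is smaller than $1$, and put $\kappa=(1+\rho)/(1-\rho)$.

We also use McDiarmid's inequality [5], as is done for related quantities in [6, 9]. It states that if $Z_1,\ldots,Z_n$ are independent and changing any one argument changes $F(Z_1^n)$ by at most $\gamma$, then $\Pr(F>EF+t)\le\exp(-2t^2/(n\gamma^2))$ for $t>0$.

**Theorem 3.** *Let $\Pi$ be invertible, let $n>2k$, and put $\mu=2KM^k\sqrt{\kappa/n}$. For every input sequence $\mathbf x$ and every $\varepsilon>0$,*

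$$E|R_{n,k}|\le\mu,\qquad\Pr\big(|R_{n,k}|>\mu+\varepsilon\big)\le\exp\Big(-\frac{n\varepsilon^2}{2K^2(2k+1)^2}\Big). \tag{7}$$

*In particular, $R_{n,k_n}\to0$ almost surely whenever $M^{2k_n}=o(n)$.*

*Proof:* Call a location $t$ *noisy* if $Z_t$ is not almost surely constant. At a noisy location every letter has probability at most $\rho$. At any other location $\eta_t=E\eta_t=0$ almost surely.

Fix $i\in I$, and let $r$ be the number of noisy locations among $i+1,\ldots,i+k$. In (4) with $J=I$, at most $r$ of the terms with $j>i$ are nonzero. For $j=i+d$, the event $C_i=C_j$ requires

$$Z_t=Z_{t+d},\qquad t=i+1,\ldots,i+k. \tag{8}$$

Given the outputs to the right of $i+k$, these equations determine $Z_{i+1}^{i+k}$, as one sees by solving them from right to left. Hence $\Pr(C_i=C_j)\le\rho^r$, and the terms with $j>i$ total at most

$$B^2r\rho^r\le B^2(\rho+\cdots+\rho^r)\le B^2\rho/(1-\rho).$$

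By symmetry, and counting the diagonal, the double sum in (4) is at most $\kappa nB^2$. Thus $EW(I)\le KM^k\sqrt{\kappa n}=n\mu/2$. Since $2k\le M^k$, we also have $2k\Lambda_{\max}\le n\mu/2$, and Lemma 1 gives the first bound in (7).

Changing one output affects the contributions of at most $2k+1$ locations to $S_I$. It therefore changes $W(I)$ by at most $2(2k+1)K$. McDiarmid's inequality with $t=\varepsilon n$, followed by Lemma 1, gives the second bound.

Finally, if $M^{2k_n}=o(n)$, then $\mu\to0$ and $k_n=O(\log n)$. The second bound is then summable in $n$, and the Borel–Cantelli lemma applies. □

*Remark:* The bounds (7) are counterparts of the auxiliary estimates in [13, Theorem 2]. They improve the dependence on $k$: the denominator of the exponent has order $k^2$ instead of $kM^{2k}$. We do not reproduce the channel-dependent constants of those estimates, which can be smaller than ours and play no part in the statement of the main theorem.

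### 6-B Necessity of the Growth Condition

**Proposition 1.** *Consider the binary symmetric channel with crossover probability $\delta\in(0,1/2)$, under Hamming loss. Suppose that $4^{k_n}/n\not\to0$. Then for every sequence of denoisers, with losses $L_n$ per symbol, there is an input $\mathbf x$ for which $\Pr(L_n-D_{n,k_n}\to0)<1$.*

*Proof:* Let the input consist of independent fair bits. Then $\mathbf Z$ also consists of independent fair bits, and it is independent of the channel flips. Consequently $EL_n\ge\delta$.

Condition on $\mathbf Z$, and consider a window that occurs at $\nu$ locations of $I$. A rule chosen in hindsight may output its central bit, except that it outputs the complement when all $\nu$ central bits were flipped. The expected number of errors at these locations is then $\nu(\delta-\delta^\nu)$. Writing $\nu_i$ for the number of occurrences of the window at $i$, we obtain

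$$ED_{n,k}\le\delta-\frac1{n-2k}\sum_{i\in I}E\,\delta^{\nu_i}.$$

Windows at two distinct locations agree with probability $2^{-(2k+1)}$, by the argument used for (8). So $E\nu_i\le1+n4^{-k}$, and Jensen's inequality yields

$$E[L_n-D_{n,k}]\ge\delta^{\,1+n4^{-k}}.$$

For $k=k_n$, the right-hand side does not tend to zero. If $L_n-D_{n,k_n}$ vanished almost surely for every input, Fubini's theorem and bounded convergence would force the left-hand side to tend to zero. □

## 7 Related Directions

Theorem 3 and Proposition 1 determine, for the binary symmetric channel under Hamming loss, the context lengths at which a denoiser can match $D_{n,k}$ on every input. They do not determine the best worst-case rate when $k\to\infty$ and $M^{2k}=o(n)$. It would be interesting to know for which channels and losses the base $c$ in the lower bound of [12] can be taken equal to $M$.

Throughout, $k$ was fixed before the data were seen. Choosing it from the data is studied in [10], where performance is measured against a bound on the excess loss of the DUDE. One may ask whether such a choice can attain the bound of Theorem 3 for all $k$ simultaneously.
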